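\documentclass{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Ss}{{\sf S}}
\newcommand{\Ls}{{\sf L}}
\newcommand{\Ms}{{\sf M}}
\newcommand{\Sh}{\hat{\sf S}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{On Hardness of Weakly Modular Maximization:\\ A Short Self-contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{sakaue2020} proved that polynomially many value queries cannot improve the approximation ratio $1-e^{-1}$ for cardinality-constrained maximization, even when the objective has {\it submodularity ratio} $1$ and {\it supermodularity ratio} at least $1/2-o(1)$. That proof combines a six-case analysis with the lower bound of Nemhauser and Wolsey. We give a proof that needs neither. For a variant of the hard function of \citet{harshaw2019}, one identity and Bernoulli's inequality yield monotonicity and both ratios at once, and a union bound finishes the argument. The resulting statement is slightly stronger: the supermodularity ratio is at least $1/2$, and the query bound is exponential and covers randomized algorithms.
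\end{abstract}

\section{INTRODUCTION}
Let $F:2^{[d]}\to\mathbb{R}$ be a monotone normalized function on $[d]=\{1,\dots,d\}$, given by a value oracle. This paper concerns the problem
\begin{equation}\label{prob}
\mathop{\rm maximize}_{\Ss\subseteq[d]}\ F(\Ss)\quad\text{subject to}\ |\Ss|\le k .
\end{equation}
The function is called {\it weakly modular} when its {\it submodularity ratio} (SBR) $\gamma$ and {\it supermodularity ratio} (SPR) $\beta$ are bounded away from zero. In other words, the gain of a group of elements is comparable to the sum of their individual gains.

The greedy algorithm attains the ratio $1-e^{-\gamma}$ \citep{das2018}, and it does better if the curvature $\alpha$ of $F$ is bounded away from $1$ \citep{bian2017}. Since $\beta\ge1-\alpha$ \citep{bogunovic2018}, one might hope that a constant SPR already suffices for an improvement. The hardness theorem of \citet[Theorem~4]{sakaue2020} rules this out: for functions with $\gamma_k=1$ and $\beta_k\ge1/2-o(1)$, no algorithm with polynomially many queries guarantees a constant ratio above $1-e^{-1}$.

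\subsection{Our Contribution}
We reprove this theorem in Section~\ref{sec:hard}, with two simplifications.

\paragraph{One Computation for Both Ratios}
The original hard function has three branches, with thresholds in both $|\Ss|$ and $|\Ss\cap\Ms|$, where $\Ms$ is a hidden set. Bounding its SPR takes six cases, and monotonicity and SBR are handled separately. Our function, on the sets relevant to SBR and SPR, has only the threshold in $|\Ss\cap\Ms|$, and all elements have equal gains until it is crossed. As a result, the sum of individual gains has a single closed form, equation~\eqref{eq:sum}. Comparing it with the joint gain gives all three properties.

\paragraph{No Imported Lower Bound}
The original proof refers to \citet{nemhauser1978} for the query lower bound and for the arguments behind restricted submodularity and four further properties. The proof below uses only elementary inequalities. It also removes the $o(1)$ term from the SPR and admits every growing $k=o(d)$, where the original takes $k=O(d^{(1-c)/2})$ for a constant $c\in(0,1)$.

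\subsection{Notation and Definitions}
We write $F(\Ss\mid\Ls)=F(\Ls\cup\Ss)-F(\Ls)$ and abbreviate $\{j\}$ to $j$. The function $F$ is monotone if all these gains are non-negative, and normalized if $F(\emptyset)=0$. The optimal value of~\eqref{prob} is $\OPT(F)$.

\paragraph{SBR and SPR}
As in \citep{sakaue2020}, $\gamma_k$ and $\beta_k$ are the largest numbers in $[0,1]$ such that
\[
\gamma_k F(\Ss\mid\Ls)\le\sum_{j\in\Ss}F(j\mid\Ls)\le\beta_k^{-1}F(\Ss\mid\Ls)
\]
for all disjoint $\Ls,\Ss\subseteq[d]$ with $|\Ls|,|\Ss|\le k$. Both depend only on the values of $F$ on sets of size at most $2k$. Let $\Fl_{d,k}$ be the class of monotone normalized functions on $2^{[d]}$ with $\gamma_k=1$ and $\beta_k\ge1/2$.

\paragraph{Algorithms}
An algorithm may be randomized and adaptive, and it may query sets of any size. Its output $\Sh$ must satisfy $|\Sh|\le k$. Only queries are counted.

\subsection{Related Work}
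\citet{nemhauser1978} established the $1-e^{-1}$ barrier for submodular functions, using objectives that depend only on $|\Ss|$ and $|\Ss\cap\Ms|$. The method of running an algorithm on a reference function and taking a union bound over its queries is standard, and exponential query bounds are known when SPR is unrestricted \citep{feige2011,vondrak2013}.

Two works are closest to ours. \citet[Section~4]{harshaw2019} proved that $1-e^{-\gamma}$ is optimal for weakly submodular functions, with no condition on SPR. Our function is a variant of theirs for $\gamma=1$. In particular, we take from them the idea of counting the first few hidden elements as ordinary ones inside a product formula, as well as the linear tail used in Appendix~\ref{app}. From \citet[Lemma~A.4]{sakaue2020} we take the idea of bounding an exponential by $1/(1+y)$ so that the SPR quotient cancels. What we add is the observation that, with the counting of Harshaw et al., this estimate applies directly to every pair $(\Ls,\Ss)$, while the opposite estimate gives the SBR.

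More recently, \citet[Proposition~1]{neagu2026} gave a coverage function with SPR at least $1/2$ on which a greedy run attains only $1-(1-1/k)^k$. That example concerns the greedy algorithm alone; for general algorithms they cite Sakaue's theorem. We are not aware of another proof of that theorem.

\section{HARDNESS RESULT}\label{sec:hard}
We prove the following quantitative form of the theorem.

\begin{thm}\label{thm:hard}
Let $0<\epsilon\le1/2$, $k\ge1/\epsilon$, and $d\ge6k/\epsilon$. If an algorithm makes at most $T$ queries on each function in $\Fl_{d,k}$, then for some $F\in\Fl_{d,k}$ its output satisfies
\[
\Pr\left[F(\Sh)>(1-e^{-1}+2\epsilon)\,\OPT(F)\right]\le(T+1)\left(\frac{6k}{\epsilon d}\right)^{\epsilon k}.
\]
\end{thm}

For example, with $d=\lceil12k/\epsilon\rceil$ the bound is at most $(T+1)2^{-\epsilon k}$. For fixed $\epsilon$, a constant success probability then requires a number of queries exponential in $d$. Corollary~\ref{cor:hard} below recovers the original statement.

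\subsection{Construction of the Hard Function}
Put $q=1-1/k$ and $r=\lfloor\epsilon k\rfloor$. Given $\Ms\subseteq[d]$ with $|\Ms|\le k$, split the size of each set $\Ss$ into
\[
a(\Ss)=\max\{|\Ss\cap\Ms|-r,\,0\}\quad\text{and}\quad b(\Ss)=|\Ss|-a(\Ss).
\]
Adding an element to a set increases exactly one of $a$ and $b$, by one. Define
\begin{equation}\label{eq:def}
f(\Ss)=1-\left(1-\frac{a(\Ss)}{k}\right)q^{b(\Ss)}
\qquad\text{and}\qquad
F_\Ms(\Ss)=\begin{cases}f(\Ss)&\text{if }|\Ss|\le2k,\\ 1&\text{otherwise.}\end{cases}
\end{equation}

\begin{lem}\label{lem:wm}
For every $\Ms\subseteq[d]$ with $|\Ms|\le k$, we have $F_\Ms\in\Fl_{d,k}$.
\end{lem}

\begin{proof}
Fix disjoint $\Ls,\Ss\subseteq[d]$ and set
\[
x=\frac{a(\Ls\cup\Ss)-a(\Ls)}{k},\qquad
y=\frac{b(\Ls\cup\Ss)-b(\Ls)}{k},\qquad
z=1-\frac{a(\Ls)}{k}.
\]
Then $x,y\ge0$ and $x+y=|\Ss|/k$. Also $x\le z$, because $a(\Ls\cup\Ss)\le k$. By~\eqref{eq:def},
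\begin{equation}\label{eq:joint}
f(\Ss\mid\Ls)=q^{b(\Ls)}\left(z-(z-x)q^{ky}\right).
\end{equation}
Likewise, $f(j\mid\Ls)$ equals $q^{b(\Ls)}/k$ if adding $j$ to $\Ls$ increases $a$, and $zq^{b(\Ls)}/k$ if it increases $b$. Summing gives
\begin{equation}\label{eq:sum}
\sum_{j\in\Ss}f(j\mid\Ls)=q^{b(\Ls)}(x+zy).
\end{equation}
Indeed, if $z=1$, the two gains coincide. If $z<1$, then $|\Ls\cap\Ms|>r$, so the elements of the first kind are exactly the $kx$ elements of $\Ss\cap\Ms$.

Since $ky$ is a non-negative integer, Bernoulli's inequality gives $1-y\le q^{ky}\le(1+1/k)^{-ky}\le1/(1+y)$. As $z-x\ge0$, it follows that
\[
\frac{x+zy}{1+y}\;=\;z-\frac{z-x}{1+y}\;\le\;z-(z-x)q^{ky}\;\le\;z-(z-x)(1-y)\;\le\;x+zy .
\]
Multiplying by $q^{b(\Ls)}$ and using \eqref{eq:joint} and \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:both}
0\;\le\;\frac{1}{1+y}\sum_{j\in\Ss}f(j\mid\Ls)\;\le\;f(\Ss\mid\Ls)\;\le\;\sum_{j\in\Ss}f(j\mid\Ls).
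\end{equation}
Thus $f$ is monotone. Since $f(\emptyset)=0$ and $f\le1$, the function $F_\Ms$ is normalized and monotone. If $|\Ls|,|\Ss|\le k$, then $y\le1$ and $F_\Ms=f$ on all subsets of $\Ls\cup\Ss$. Hence \eqref{eq:both} gives $\gamma_k=1$ and $\beta_k\ge1/2$.
\end{proof}

\subsection{Proof of the Statement}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Draw $\Ms$ uniformly from the $k$-element subsets of $[d]$. By Lemma~\ref{lem:wm}, both $F_\Ms$ and $F_\emptyset$ belong to $\Fl_{d,k}$. By~\eqref{eq:def}, they agree on $\Ss$ unless $|\Ss|\le2k$ and some $r+1$ elements of $\Ss$ all lie in $\Ms$. Therefore every fixed $\Ss$ satisfies
\begin{equation}\label{eq:hide}
\Pr\left[F_\Ms(\Ss)\ne F_\emptyset(\Ss)\right]
\le\binom{2k}{r+1}\left(\frac kd\right)^{r+1}
\le\left(\frac{2ek}{r+1}\cdot\frac kd\right)^{r+1}
\le\left(\frac{6k}{\epsilon d}\right)^{\epsilon k}=:p,
\end{equation}
where the last step uses $r+1>\epsilon k$ and $6k\le\epsilon d$.

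Fix the random bits of the algorithm and run it on $F_\emptyset$. Its queries and its output $\Sh$ form a list of at most $T+1$ sets that does not depend on $\Ms$. With probability at least $1-(T+1)p$, the function $F_\Ms$ agrees with $F_\emptyset$ on the whole list. In that event the run on $F_\Ms$ receives the same answers and returns the same $\Sh$, and
\[
F_\Ms(\Sh)=F_\emptyset(\Sh)\le1-q^k\le1-(1-\epsilon)e^{-1},
\]
because $q\ge1-\epsilon$ and $q^{k-1}\ge e^{-1}$. On the other hand,
\[
\OPT(F_\Ms)\ge F_\Ms(\Ms)=1-\frac rk\,q^r\ge1-\epsilon .
\]
The ratio attained is therefore at most $\frac{1}{1-\epsilon}-e^{-1}\le1-e^{-1}+2\epsilon$. Averaging over the random bits, a larger ratio occurs with probability at most $(T+1)p$ for a random $\Ms$. The same bound then holds for some fixed $\Ms$.
\end{proof}

\begin{cor}[{cf.\ \citealp[Theorem~4]{sakaue2020}}]\label{cor:hard}
Let $k=k(d)$ satisfy $k\to\infty$ and $k=o(d)$. No algorithm with polynomially many queries guarantees a constant ratio above $1-e^{-1}=1-e^{-\gamma_k}$ on $\Fl_{d,k}$, either with constant probability or in expectation.
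\end{cor}

\begin{proof}
Fix $\epsilon\in(0,1/2]$ and let $d$ be large. The quantity $p$ in~\eqref{eq:hide} is at most $d^{-\epsilon k/3}$ if $k\le\sqrt d$, and at most $2^{-\epsilon\sqrt d}$ otherwise. So $(T+1)p\to0$ for every polynomial $T$. By Theorem~\ref{thm:hard}, on some instance the ratio exceeds $1-e^{-1}+2\epsilon$ only with probability $o(1)$. The ratio is never above $1$, so its expectation is at most $1-e^{-1}+2\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\section{CONCLUSION}
We derived the hardness of weakly modular maximization from the two-sided estimate~\eqref{eq:both} and a union bound. Appendix~\ref{app} shows that the hard functions can also be made submodular on the whole domain. Our argument does not address the question in \citep[Appendix~D.2]{sakaue2020} of whether a better ratio is possible when SPR, too, is bounded on sets of every size.

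\appendix
\section{Submodularity on the Whole Domain}\label{app}
This appendix is not needed for the results above. We show that Theorem~\ref{thm:hard}, with $12$ in place of $6$ in both places, remains true for the submodular members of $\Fl_{d,k}$.

We replace the cutoff in~\eqref{eq:def} by a linear tail. Let $g(n)=q^n$ for $n\le2k$ and $g(n)=q^{2k}\max\{3-n/k,0\}$ for $n\ge2k$, and define
\[
G_\Ms(\Ss)=1-\left(1-\frac{a(\Ss)}{k}\right)g(b(\Ss)).
\]
The difference $\Delta(n)=g(n)-g(n+1)$ equals $q^{\min\{n,2k\}}/k$ for $n<3k$ and $0$ for $n\ge3k$. Thus $g$ and $\Delta$ are non-negative and non-increasing, and $g(n)/k\le\Delta(n)$. For $j\notin\Ss$,
\[
G_\Ms(j\mid\Ss)=
\begin{cases}
(1-a(\Ss)/k)\,\Delta(b(\Ss))&\text{if }j\notin\Ms,\\
\Delta(b(\Ss))&\text{if }j\in\Ms\text{ and }|\Ss\cap\Ms|<r,\\
g(b(\Ss))/k&\text{if }j\in\Ms\text{ and }|\Ss\cap\Ms|\ge r.
\end{cases}
\]
Each expression is non-negative and does not increase as $\Ss$ grows, and the third never exceeds the second. Hence $G_\Ms$ is monotone and submodular. It coincides with $F_\Ms$ on sets of size at most $2k$, so it lies in $\Fl_{d,k}$ and has the same values on feasible sets.

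Finally, $|\Ss|\ge4k$ implies $b(\Ss)\ge3k$ and thus $G_\Ms(\Ss)=1$. So $G_\Ms$ and $G_\emptyset$ agree on $\Ss$ unless $|\Ss|<4k$ and $|\Ss\cap\Ms|>r$. The proof of Theorem~\ref{thm:hard} now applies with $\binom{4k}{r+1}$ in place of $\binom{2k}{r+1}$ in~\eqref{eq:hide}.

\end{document}
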